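# Contractive Runge–Kutta methods in a given Banach space: a dichotomy, the step size in $L^p$, and an isomorphic characterization of Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study irreducible Runge–Kutta methods for $u'=Wu-u$, where $W$ is a nonexpansive mapping of a fixed real Banach space $E$ of dimension at least two. Only two behaviours occur. Either every method with positive weights is contractive for small steps, as in Hilbert space, or every method has exactly the step-size bound that Kraaijevanger found for the worst possible norm. A four-point inequality for the norm decides between them. The spaces $L^p$, $1<p<\infty$, are of the first kind, so they admit contractive methods of every order, and we find the order of magnitude of the step-size bound as $p\to1$ and $p\to\infty$. If a method of order at least two is contractive for all steps, then $E$ is isomorphic to a Hilbert space. It need not be isometric to one: the third-order Radau IIA method has this property for every norm sufficiently $C^4$-close to a Hilbert norm.

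**MSC:** 47H06; 47H09; 65L06; 65L20; 46B20

**Keywords:** accretive operator; implicit midpoint rule; Runge–Kutta method; contractivity; order barrier; Hilbert space

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space with $\dim E\ge2$, and $Jx=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}$. A mapping is *nonexpansive* if it is 1-Lipschitz. For accretive, $m$-accretive and $\mu$-inversely strongly accretive operators we use the terminology of [1].

To find a zero of a sum $A+B$ of accretive operators in a $q$-uniformly smooth and uniformly convex space, Wei and Shi [1] take the nonexpansive mapping $W=(I+\lambda A)^{-1}(I-\lambda B)$ and build an iteration on the step
$$y_n=\alpha_nx_n+(1-\alpha_n)W\Big(\frac{x_n+y_n}{2}\Big).\tag{1}$$
This is the implicit midpoint rule for $u'=Wu-u$ with step $2(1-\alpha_n)/(1+\alpha_n)<2$. Their analysis depends on the nonexpansiveness of $x_n\mapsto y_n$. We ask which other rules have this property, for which steps, and how the answer depends on $E$.

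A Runge–Kutta method consists of a real $s\times s$ matrix $\mathcal A=(a_{ij})$ and weights $b_j=a_{s+1,j}$ with $\sum b_j=1$. A step of size $r$ is given by
$$Y_i=x+\sum_{j=1}^sa_{ij}k_j\quad(1\le i\le s+1),\qquad x^+=Y_{s+1},\tag{2}$$
together with $k_j=r(WY_j-Y_j)$. Put $c_i=\sum_ja_{ij}$. The order is at least two when $\sum b_ic_i=\frac12$.

**All methods are assumed irreducible** in the two standard senses:

1. $\mathcal A$ does not preserve the vectors that are constant on the blocks of a partition of $\{1,\dots,s\}$, unless all blocks are singletons;
2. there is no nonempty set $T$ of stages with $b_j=a_{ij}=0$ for all $j\in T$, $i\notin T$.

The step $r$ is *contractive in $E$* if, for every nonexpansive $W:E\to E$, any two solutions of the step equations satisfy $\|x^+-\tilde x^+\|\le\|x-\tilde x\|$. Let $R(E)\in[0,\infty]$ be the largest number such that every $r\in(0,R(E))$ is contractive.

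Two cases are classical. In Hilbert space, Dahlquist and Jeltsch [2] showed that $R(E)>0$ exactly when all weights are positive. Moreover, $R(E)=\infty$ there for methods of arbitrarily high order, such as the Gauss methods [3–5].

Spijker [6] and Kraaijevanger [7] required contractivity in all spaces at once. Put $Z_0=x$ and $Z_j=Y_j+k_j/r$. If $I+r\mathcal A$ is invertible, (2) takes the Shu–Osher form [8]
$$Y_i=\sum_{j=0}^s\pi_{ij}Z_j,\qquad(\pi_{ij})_{j\ge1}=r\,(a_{ij})(I+r\mathcal A)^{-1},\qquad\sum_{j=0}^s\pi_{ij}=1.\tag{3}$$
The *radius of absolute monotonicity* $R_*$ is the infimum of those $r>0$ for which (3) is defined and has a negative coefficient. (Below $R_*$ the coefficients stay in $[0,1]$, so $I+r\mathcal A$ cannot become singular.) This radius governs the worst norm, and it is very restrictive. It vanishes for the classical fourth-order method RK4 and for every method of order above six. For order at least two it is finite, and the sharp bound $R_*\le2s$ was recently proved in [9, 10].

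To our knowledge, no corresponding theory was available for an arbitrary given space, or for $L^p$ with $p\ne1,2,\infty$. We base one on the inequality
$$\|x+\rho(1+\varepsilon)y\|^p+\rho\|x-\varepsilon y\|^p\le\|x\|^p+\rho\|x+y\|^p\qquad(x,y\in E),\tag{4}$$
where $p>1$ and $0<\varepsilon,\rho\le1$. We call it $Q_p(\rho,\varepsilon)$. For $\varepsilon=0$ it would just be convexity. With $\sup\emptyset=0$, put
$$\rho_m(E)=\sup\{\rho\in(0,1]:Q_2(\rho,\rho^m)\text{ holds in }E\},\qquad m=1,2.$$

A method with positive weights is of *class 1* if some $a_{ij}<0$. It is of *class 2* if $\mathcal A\ge0$ entrywise and $a_{ij}=0<(\mathcal A^2)_{ij}$ for some $i,j$. Since
$$(\pi_{ij})_{1\le i,j\le s}=r\mathcal A-r^2\mathcal A^2+r^3\mathcal A^3-\cdots\tag{5}$$
for small $r$, these are exactly the methods with positive weights and $R_*=0$. The two-stage Gauss and Radau IIA methods are of class 1, and RK4 is of class 2.

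We prove the following.

(i) If $\rho_1(E)>0$, then $R(E)>0$ exactly for the methods with positive weights. If $\rho_1(E)=0$, then $R(E)=R_*$ for every method (Theorem 10).

(ii) For a method of class $m$, $\min\{R(E),1\}$ is comparable to $\rho_m(E)$, with constants independent of $E$. In $L^p$, $1<p<\infty$, it is comparable to $(\log P/P)^{1/m}$, where $P=\max\{p,p/(p-1)\}$ (Theorems 10 and 11).

(iii) $E$ has an equivalent norm in which some method of order at least two has $R=\infty$ if and only if $E$ is isomorphic to a Hilbert space (Theorem 15).

(iv) Some norms that do not come from an inner product admit a third-order method with $R=\infty$ (Theorem 16).

Four known results will be used.

**Lemma 1** (see [6, 7]) *Always $R(E)\ge R_*$. If the order is at least two, then $R_*<\infty$. If it is at least seven, then $R_*=0$.*

**Lemma 2** (see [11]) *Let $1<p<\infty$, $p\ne2$, $l\ge3$ and $a\in\mathbb R\setminus\{0\}$. Then $\operatorname{Re}\int a\,v^{(l)}\bar v|v|^{p-2}>0$ for some $v\in C_c^\infty(\mathbb R;\mathbb C)$.*

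**Lemma 3** (see [12]) *If the average of $\|\sum\pm v_i\|^2$ over all signs is comparable to $\sum\|v_i\|^2$, uniformly over finite families in $E$, then $E$ is isomorphic to a Hilbert space.*

**Lemma 4** (see [13]) *Let $E$ be uniformly smooth, $T:E\to E$ nonexpansive with a fixed point, and $f:E\to E$ a strict contraction. Let $\gamma_n\in(0,1)$ satisfy $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$. Then $x_{n+1}=\gamma_nf(x_n)+(1-\gamma_n)Tx_n$ converges strongly to a fixed point of $T$.*

## 2 Contractivity theorems

Up to Theorem 11, the positive constants $c,C$ depend at most on the method. We write $\beta=\min b_j$.

Vectors $x,k_1,\dots,k_s\in E$ are called *$r$-admissible* if the vectors $Y_j$ of (2) and $Z_j=Y_j+k_j/r$ satisfy $\|Z_j\|\le\|Y_j\|$ for $1\le j\le s$. The first lemma separates the stages in the spirit of [7, 14], but needs no extension theorem for nonexpansive mappings.

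**Lemma 5** *Let $I+r\mathcal A$ be invertible. Then $r$ is contractive if and only if $\|x^+\|\le\|x\|$ for all $r$-admissible data.*

*Proof* The difference of two solutions is admissible, which gives sufficiency.

For necessity, call $z\in\mathbb R^{s+1}$ *good* if, with $y_i=\sum_j\pi_{ij}z_j$, we have $z_i=z_j$ or $|z_i-z_j|<|y_i-y_j|$ for all $1\le i,j\le s$. The zero vector is good. Choose a good $z$ with as many distinct values among $y_1,\dots,y_s$ as possible, and partition the stages by these values.

A small block-constant perturbation of $(z_1,\dots,z_s)$ is still good. By maximality it leaves $y$ block-constant. Hence $I-(I+r\mathcal A)^{-1}$ preserves block-constant vectors, and so does $\mathcal A$. By irreducibility the $y_i$ are distinct. There is therefore a 1-Lipschitz $\omega:\mathbb R\to\mathbb R$ that equals $z_i$ near $y_i$ for each $i$.

Given admissible data, take a unit vector $\xi$ and $f\in J\xi$, and set
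$$Wv=\Lambda\,\omega\Big(\frac{f(v)}\Lambda\Big)\xi+\sum_{i\le s,\ Y_i\ne0}\Big(1-\frac{\|v-\Lambda y_i\xi-Y_i\|}{\|Y_i\|}\Big)_+Z_i .$$
For large $\Lambda$, the summands are supported in disjoint open slabs on which the first term is constant. So $W$ is locally 1-Lipschitz, hence nonexpansive. It maps $\Lambda y_i\xi$ to $\Lambda z_i\xi$ and $\Lambda y_i\xi+Y_i$ to $\Lambda z_i\xi+Z_i$. The given data are thus the difference of two solutions. □

**Lemma 6** *If $R(E)>0$, then all weights are positive.*

*Proof* Fix a small contractive $r$. Increments not mentioned below are zero. If $b_i<0$, the data $x\neq0$, $k_i=-\delta x$ with small $\delta>0$ contradict Lemma 5.

Suppose some weight vanishes. By irreducibility there are $i,j$ with $b_i=0<b_j$ and $a_{ji}\ne0$. Work in a plane of $E$, identified real-linearly with $\mathbb C$. Take $k_i=-\zeta x$, where $\zeta\notin\mathbb R$ has small modulus and small argument. Then $\|Z_i\|<\|Y_i\|$ for all $x\ne0$, and $Y_j=\lambda x$ with $\lambda=1-a_{ji}\zeta\notin\mathbb R$.

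Let $x$ and $\lambda x$ be smooth points of the plane. If $\langle d,J(\lambda x)\rangle<0$, adding $k_j=\delta d$ with small $\delta>0$ keeps the data admissible. Hence $\|x+\delta b_jd\|\le\|x\|$, and $\langle d,Jx\rangle\le0$. So $J(\lambda x)$ is a positive multiple of $Jx$.

Only countably many directions are not smooth, so we may choose $x$ with every $\lambda^nx$ smooth. Then $\langle\lambda^nx,Jx\rangle>0$ for all $n\ge0$. This is impossible, because the powers of a nonreal number lie in no open half-plane bounded by a line through $0$. □

Let $\mathcal F_p$ be the set of nonnegative functions of the form $\|\cdot\|^p$ minus a continuous affine function. Every point of $E$ is a zero of some $F\in\mathcal F_p$.

**Lemma 7** *$Q_p(\rho,\varepsilon)$ holds if and only if*
$$F(u+\tau\varepsilon(u-w))\le F(u)/\rho+\tau F(w)\tag{6}$$
*for all $F\in\mathcal F_p$, $u,w\in E$ and $\tau\in[0,1]$. It suffices to check $\tau=1$. In particular, $Q_p(\rho,\varepsilon)$ persists when $\rho$ or $\varepsilon$ decreases, and $\rho_2(E)^2\le\rho_1(E)\le\rho_2(E)$.*

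*Proof* Affine functions give equality in (4), so $\|\cdot\|^p$ may be replaced there by any $F\in\mathcal F_p$. Put $u=x$ and $w=x+y$. Dropping the first term gives (6) for $\tau=1$, and convexity gives the other $\tau$. Conversely, choose $F$ vanishing at $x+\rho(1+\varepsilon)y$. □

**Lemma 8** *For a method of class $m$, $Q_p(\rho,\rho^m)$ implies $R(E)\ge c\rho$, with $c$ independent of $p$.*

*Proof* Let $r\le c\rho$ and take $r$-admissible data. The expression
$$\mathcal L(F)=F(x^+)-F(x)+r\sum_jb_j\big(F(Y_j)-F(Z_j)\big)$$
vanishes on affine functions. Choose $F\in\mathcal F_p$ with $F(x^+)=0$, and put $M=\max_{j\ge1}F(Z_j)$.

Fix $i\le s$. By (5), for small $c$ we have $\pi_{i0}>0$ and $\sum_{j\ge1}|\pi_{ij}|\le Cr$. The negative $\pi_{ij}$ have total size $\varepsilon_i\le Cr^m\le Cc\rho^m$. Hence $Y_i=u+\varepsilon_i(u-w)$, where $u,w$ are convex combinations of the $Z_j$ with $F(u)\le F(x)+CrM$ and $F(w)\le M$. Now (6) gives $F(Y_i)\le F(x)/\rho+2CcM$. Therefore
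$$\|x^+\|^p-\|x\|^p\le\mathcal L(\|\cdot\|^p)=\mathcal L(F)\le(c-1)F(x)+r(2Cc-\beta)M\le0$$
if $c$ is small. □

**Lemma 9** *There are absolute constants $\bar\rho\in(0,\frac1{12}]$ and $C_0$ with the following property. Suppose $Q_2(\rho,\varepsilon)$ fails, where $\varepsilon\le\rho\le\bar\rho$. Then there are $u,w\in E$, a norm-one $f\in E^*$ and $S\in(0,C_0\varepsilon]$ such that, with $N=\|\cdot\|-f$,*
$$f(u),f(w)\in[\tfrac12,2],\qquad N(u)\le3\rho S,\qquad N(w)\le3S,$$
$$N(\alpha u-\gamma w)\ge\frac{\gamma S}{2\varepsilon}\quad\text{whenever }0<\alpha\varepsilon\le\gamma.\tag{7}$$

*Proof* By the proof of Lemma 7 there are $u,w,z$ and $f\in Jz$ such that $F=\|\cdot\|^2-2f+\|z\|^2$ and $v=u+\varepsilon(u-w)$ satisfy
$$F(v)>\sigma:=F(u)/\rho+F(w).$$
Since $\|v\|^2\le8\|u\|^2+2\varepsilon^2\|w\|^2$, we have $z\ne0$. Rescale so that $\|z\|=1$. Then $F=(\|\cdot\|-1)^2+2N$, where $N$ is nonnegative, sublinear and 2-Lipschitz.

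We have $\|v-u\|\le2\varepsilon(1+\sqrt\sigma)$, and so
$$F(v)\le2F(u)+2\|v-u\|^2+4\|v-u\|\le2\rho\sigma+C\varepsilon(1+\sigma).$$
For small $\bar\rho$ this forces $\sigma<F(v)\le C_0\varepsilon$. Thus $N=O(\varepsilon)$ and $\lambda:=f-1=O(\sqrt\varepsilon)$ at $u,v,w$.

At these three points, $F=\lambda^2+N(2+2\lambda+N)$ lies between $\lambda^2+N$ and $\lambda^2+3N$. Also $\lambda(v)^2\le\lambda(u)^2/\rho+\lambda(w)^2$, because $\lambda$ is affine. Hence $S:=N(v)$ satisfies $3S>N(u)/\rho+N(w)$.

Finally, $(\gamma/\varepsilon)v=(\alpha u-\gamma w)+tu$ with $0\le t\le2\gamma/\varepsilon$. Sublinearity gives (7). □

**Theorem 10** *Let $E$ be a real Banach space with $\dim E\ge2$, and let the method be irreducible.*

(a) *If some $b_j\le0$, then $R(E)=R_*=0$.*

(b) *If the method is of class $m\in\{1,2\}$, then*
$$c\,\rho_m(E)\le\min\{R(E),1\}\le C\rho_m(E),$$
*where $c,C>0$ depend only on the method.*

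(c) *If $\rho_1(E)=0$, then $R(E)=R_*$.*

*Consequently the following are equivalent: $\rho_1(E)>0$; $R(E)>0$ for RK4; $R(E)>0$ for some method of order at least seven; $R(E)>0$ for every method with positive weights.*

*Proof* Lemmas 1, 6 and 8 give (a) and the lower bound in (b). Assume from now on that the weights are positive.

Step 1. A negative coefficient in (3) yields test data.

Let $\pi_{ij}=-\delta<0$ at the step $r$, and let $Q_2(\rho,\varepsilon)$ fail with $\varepsilon\le\rho\le\bar\rho$. Take $u,w,f,S$ from Lemma 9. For $L\ge1$ put
$$d_l=(L\mathbf 1_{l=i}-2)S\quad(1\le l\le s),\qquad\eta_l=1+r\sum_na_{ln}d_n\quad(1\le l\le s+1).$$
Assume that
$$\text{all }\eta_l\text{ and }\eta_l+d_l\text{ lie in }[\tfrac12,2],\qquad\delta\ge8L\varepsilon,\qquad\delta\ge4(4+\delta)\varepsilon.\tag{8}$$

For $0\le l\le s$ let $Z_l=\alpha_lu+\frac14\mathbf 1_{l=j}w$, with $\alpha_l$ chosen so that $f(Z_0)=1$ and $f(Z_l)=\eta_l+d_l$ for $l\ge1$. Then $0\le\alpha_l\le4$. So $N(Z_l)\le2S$ for all $l$, and $N(Z_0)\le12\rho S$ if $j\ne0$.

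These vectors determine data with $x=Z_0$, $f(k_l)=rd_l$ and $f(Y_l)=\eta_l$. By (3), $Y_i=\alpha u-\frac\delta4w$ for some $\alpha$, and applying $f$ shows that $0<\alpha\le4+\delta$. By (7) and (8), $N(Y_i)\ge LS$. Thus
$$\|Z_l\|\le\eta_l+LS\,\mathbf 1_{l=i}\le\|Y_l\|\qquad(1\le l\le s).$$
The data are admissible, and
$$\|x^+\|-\|x\|=r\sum_lb_ld_l+N(Y_{s+1})-N(Z_0).\tag{9}$$

Step 2. The upper bound in (b).

By (5) there are $i,j\in\{1,\dots,s\}$ with $\delta=-\pi_{ij}\ge cr^m$ for small $r$. Put $L=15/\beta$. Given $\rho>\rho_m(E)$, take $\varepsilon=\rho^m$ and $r=\Lambda\rho$.

Choose first $\Lambda\ge1$ large and then $c_1>0$ small, both depending only on the method. Since $S\le C_0\varepsilon$, (8) holds whenever $\rho\le c_1$. The right side of (9) is then at least $S(r\beta L-2r-12\rho)>0$. Lemma 5 gives $R(E)\le\Lambda\rho$. This proves the bound if $\rho_m(E)<c_1$, and otherwise it is trivial.

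Step 3. Proof of (c).

Fix any $r$ at which some $\pi_{ij}<0$, and choose $L$ with $L\min\{r\beta,1\}>2r+2$. Since $\rho_1(E)=0$, we may take $\varepsilon=\rho$ so small that (8) holds. Then (9) is positive, whether $i\le s$ or $i=s+1$. Hence $R(E)\le R_*$, and Lemma 1 gives equality.

The equivalences follow from (b), (c), Lemmas 1 and 7, and the positivity of the Gauss weights. □

**Theorem 11** *Let $1<p<\infty$ and $P=\max\{p,p/(p-1)\}$. For a method of class $m$ and any real $L^p$ space of dimension at least two,*
$$c\Big(\frac{\log P}P\Big)^{1/m}\le\min\{R(L^p),1\}\le C\Big(\frac{\log P}P\Big)^{1/m},$$
*where $c,C$ depend only on the method. The lower bound holds in every space whose planes embed isometrically in $L^p$ spaces.*

*Proof* Write $\eta=p-1$.

Step 1. The upper bound.

By Theorem 10 it suffices to show that $Q_2(\rho,\varepsilon)$ in $(\mathbb R^2,\|\cdot\|_p)$ forces $\varepsilon\le C\log P/P$. Taking $x=(1,ta)$, $y=(0,tb)$ and letting $t\to0$ shows that $Q_p(\rho,\varepsilon)$ holds in $\mathbb R$. We use (6) with $\tau=1$ and $F(u)=0$.

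If $p\ge2$, the choice $u=1$, $w=0$ gives $(1+\varepsilon)^{p-1}\le p$, which suffices. If $p<2$, the choice $u=\varepsilon/4$, $w=1$ gives
$$(\varepsilon/2)^p\le F(1)\le1-u^\eta\le\eta\log(4/\varepsilon).$$
So either $\varepsilon<\eta$ or $\varepsilon\le C\eta\log(4/\eta)$, and $\eta\le2/P$.

Step 2. $Q_p(\rho,\varepsilon)$ holds in $\mathbb R$ for $\rho=P^{-1/4}/60$ and $\varepsilon=c_0\log P/P$, where $c_0$ is a small absolute constant.

We may assume $\varepsilon\le\rho^2$ and, by scaling and reflection, $w=u-1$ in (6). Put $h(t)=F(u+t)\ge0$, so that $h''(t)=p\eta|u+t|^{p-2}$. Put $\Delta=h(\varepsilon)-2h(0)+h(-\varepsilon)$. As $h(\varepsilon)\le2h(0)+\Delta$, it suffices to prove
$$\Delta\le\frac{h(0)}{2\rho}+h(-1).\tag{10}$$

Suppose first that $p\ge2$ and $u\ge\frac14$, or that $p<2$ and $|u|\ge2\varepsilon$. On $[-\varepsilon,\varepsilon]$ the ratio $\max h''/\min h''$ is at most $e^{16p\varepsilon}$ in the first case and $3$ in the second. So it is at most $H=3P^{1/4}$. Comparison with the second difference on $[-\varepsilon,0]$ gives
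$$\Delta\le4H\big(h(0)+h(-\varepsilon)\big)\le8Hh(0)+4H\varepsilon h(-1),$$
and (10) follows.

If $p\ge2$ and $u<\frac14$, then $h''$ on $[-\varepsilon,\varepsilon]$ is at most its minimum on $[-1,-\frac34]$. Hence $\Delta\le64\varepsilon^2(2h(-1)+h(0))$, which gives (10).

If $p<2$ and $|u|<2\varepsilon$, then $\Delta\le2(3\varepsilon)^p\le6\varepsilon$. On the other hand,
$$\frac{h(0)}\rho+h(-1)\ge\frac{(1-\rho)h(0)+\rho h(-1)-h(-\rho)}\rho\ge\int_\rho^{1/2}(1-t)h''(-t)\,dt\ge\frac{\eta\rho^\eta}6\log\frac1{2\rho}.$$
Since $1/P\le\eta\le2/P$, the last expression is at least an absolute multiple of $\log P/P$. So (10) holds for small $c_0$.

Step 3. The lower bound.

Integration gives $Q_p(\rho,\varepsilon)$ in $L^p$, and hence in every space whose planes embed in $L^p$ spaces. Lemma 7 gives $Q_p(\varepsilon^{1/m},\varepsilon)$, and Lemma 8 applies. □

The lower bound covers the Sobolev spaces with norm $(\sum_\alpha\|D^\alpha u\|_p^p)^{1/p}$. It also covers the Schatten classes $S_p$, because Heinävaara [15] proved that their real planes embed isometrically in $L^p$.

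We turn to contractivity for all steps. The property in the next lemma is a form of Benoist's quasisymmetric convexity [16].

**Lemma 12** *Let $\rho_1(E)>0$. For unit vectors $x,y$ with $f(y)=0$ for some $f\in Jx$, put $g(t)=\frac12(\|x+ty\|^2-1)$. Then $g\in C^1(\mathbb R)$ and $g(0)=g'(0)=0$. The measure $\nu=g''$ satisfies $1\le\nu[-3,3]\le8$ and*
$$C^{-1}\Big(\frac{|I'|}{|I|}\Big)^{C}\le\frac{\nu(I')}{\nu(I)}\le C\Big(\frac{|I'|}{|I|}\Big)^{\theta}\tag{11}$$
*for bounded intervals $I'\subset I$. Here $C$ and $\theta\in(0,1]$ depend only on $E$.*

*Proof* Fix $0<\rho<\rho_1(E)$. Let $\sigma\in\partial g(t)$ and $D(h)=g(t+h)-g(t)-\sigma h$. By the Hahn–Banach theorem, $2D$ is the restriction to a line of a member of $\mathcal F_2$. So (6) gives $D(-\rho h)\le D(h)$ for all real $h$.

Taking for $\sigma$ the right derivative and letting $h\downarrow0$ shows that $g$ is differentiable. For $h>0$ we also get
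$$\tfrac12\rho h\,\nu[t-\tfrac12\rho h,t]\le D(-\rho h)\le D(h)\le h\,\nu[t,t+h],$$
and its mirror image. By iteration, adjacent intervals of equal length have comparable mass. Each half of an interval therefore carries at least a fixed fraction of its mass, and repeated halving gives (11).

Finally, $g\ge0=g(0)$ and $g(\pm3)\ge\frac32$, so $\frac12\le\pm g'(\pm3)\le4$. □

For a differentiable function $\Phi$ on $\mathbb R$ or on $E$, and data as in (2), define
$$\mathcal E_\Phi(x,k)=\Phi(x)-\Phi(x^+)+\sum_ib_i\,\Phi'(Y_i)k_i .$$
This is linear in $\Phi$ and vanishes for affine $\Phi$.

In the next two lemmas the method has order at least two. Let $n$ be the least positive integer with $\sum b_ic_i^{n-1}\ne1/n$, so that $3\le n<\infty$.

**Lemma 13** *Let $\Theta\in C_c^\infty(\mathbb R)$. For all $T$ large enough, depending on $\Theta$ and the method, the following holds. If $g\in C^1(\mathbb R)$, $|g|\le\Gamma$ on $[-3T,3T]$, and $\mathcal E_g(t,k)\ge-\delta$ for $|t|,|k_i|\le2T$, where $\delta\ge0$, then*
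$$\Big|\int g\,\Theta^{(n)}\Big|\le C_\Theta\big(\Gamma T^{-3}+\delta T^{3n+1}\big).$$

*Proof* Take a smooth $\chi_0\ge0$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\chi_\pm=\|\Theta\|_\infty\chi_0(\cdot/T)\pm\Theta\ge0$.

Set all $k_i$ equal to $h$, where $|h|=T^{-3}$, and integrate the hypothesis against $\chi\in\{\chi_+,\chi_-\}$. Taylor's formula gives
$$-C\delta T\le\int g(t)\Big[\chi(t)-\chi(t-h)-h\sum b_i\chi'(t-c_ih)\Big]dt=\kappa(-h)^n\int g\chi^{(n)}+O(\Gamma|h|^{n+1}),$$
where $\kappa=(\sum b_ic_i^{n-1}-1/n)/(n-1)!\ne0$.

If $n$ is odd, the two signs of $h$ bound $|\int g\chi_\pm^{(n)}|$, and subtraction gives the claim. If $n$ is even, then $n\ge4$, and $\chi_0(\cdot/T)$ contributes $O(\Gamma T^{1-n})=O(\Gamma T^{-3})$ to $\int g\chi_\pm^{(n)}$. The two choices of $\chi$ then give the claim. □

**Lemma 14** *If $g\in C^1(\mathbb R)$ is convex, has polynomial growth and satisfies $\mathcal E_g\ge0$ everywhere, then $g$ is a polynomial of degree at most two.*

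*Proof* Let $\mathcal C$ be the cone of convex $C^1$ functions with $\mathcal E_g\ge0$. It is invariant under linear changes of variable. It contains every $C^1$ pointwise limit of its members, since convexity makes the derivatives converge.

Step 1. $|t|^p\notin\mathcal C$ for $p>2$.

We use a rescaling familiar from the $L^p$ theory of difference schemes [17]. The stability function $\psi(z)=1+zb^T(I-z\mathcal A)^{-1}\mathbf 1$ is rational and of order at least two. So $\psi(z)=\exp(z+az^l+O(z^{l+1}))$ with $a\ne0$ and $l\ge3$.

Suppose $|t|^p\in\mathcal C$. Let $v$ be a real Schwartz function whose Fourier transform has compact support. For small $h$, solve (2) with $x=v$ and $k_i=hY_i'$ by Fourier multipliers. On integrating $\mathcal E\ge0$ over $\mathbb R$, the terms $(|Y_i|^p)'$ disappear. We obtain $\|\psi(h\partial)v\|_p\le\|v\|_p$.

Iterate this $N$ times with $Nh^l=\tau$, translate back by $Nh$, and let $N\to\infty$. The multipliers converge with all derivatives on the support of $\hat v$. Hence $\|e^{\tau a\partial^l}v\|_p\le\|v\|_p$ for $\tau>0$.

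This extends to complex $v$: apply it to $\operatorname{Re}(e^{i\varphi}v)$ and average the $p$th powers over $\varphi$. Differentiation at $\tau=0$, followed by density in the Schwartz space, contradicts Lemma 2.

Step 2. $g(t)=O(|t|^{5/2})$ as $|t|\to\infty$.

Normalize $g(0)=g'(0)=0$, and put $\gamma(t)=g(t)+g(-t)$. If the claim fails, then $p=\limsup_{t\to\infty}\log\gamma(t)/\log t$ lies in $(2,\infty)$. For small $\varepsilon>0$ choose $N\ge\varepsilon^{-2}$ with $\gamma(e^N)\ge e^{(p-\varepsilon/2)N}$, and set
$$\gamma_\varepsilon(t)=\int_0^\infty\gamma(e^vt)\,e^{-pv-\varepsilon|v-N|}\,dv .$$
Then $\gamma_\varepsilon\in\mathcal C$ and $\gamma_\varepsilon(1)\ge ce^{-\varepsilon N/2}$. For fixed $\tau$, a change of variable gives
$$\gamma_\varepsilon(e^\tau)=e^{p\tau}\big[(1+O(\varepsilon))\gamma_\varepsilon(1)+O(e^{-\varepsilon N})\big].$$
So $\gamma_\varepsilon(t)/\gamma_\varepsilon(1)\to|t|^p$, contradicting Step 1.

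Step 3. Conclusion.

Lemma 13 with $\delta=0$ and $T\to\infty$ gives $g^{(n)}=0$ as a distribution. So $g$ is a polynomial, and Step 2 bounds its degree. □

**Theorem 15** *Suppose that some irreducible method of order at least two has $R(E)=\infty$. Then there are $c,C>0$ such that*
$$c\|v\|^2\le\|x+v\|^2+\|x-v\|^2-2\|x\|^2\le C\|v\|^2\qquad(x,v\in E).\tag{12}$$
*Consequently, a Banach space has an equivalent norm admitting such a method if and only if it is isomorphic to a Hilbert space.*

*Proof* By Lemma 1 and Theorem 10(c), $\rho_1(E)>0$. Let $x,y,g,\nu,\theta$ be as in Lemma 12, and put $G(\ell)=\ell\,\nu[-\ell,\ell]$. Constants may now depend on $E$ and the method, but every estimate is uniform in $x,y$.

Step 1. For small $\ell$,
$$\mathcal E_g(t,k)\ge-C\ell^\theta G(\ell)\qquad\text{if }|t|,|k_i|\le\ell.\tag{13}$$

Write $G=G(\ell)\le8\ell$. For arguments of size $O(\ell)$, (11) gives
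$$g=O(G),\qquad g'=O(G/\ell),\qquad|g'(a)-g'(a')|\le C\frac G\ell\Big(\frac{|a-a'|}\ell\Big)^\theta.$$
Let $\tau_1,\dots,\tau_{s+1}$ be the scalar values (2) for the data $(t,k)$. Put $h_i=k_ig'(\tau_i)+C_1G^{1+\theta}$. The constant $C_1$ is chosen below, and $\ell$ is so small that $C_1G^\theta\le1$.

In $E$, take the initial vector $x+ty$ and the increments $k_iy-h_ix$. The vectors (2) are $\sigma_ix+\tau_iy$, with $\sigma_i=1+O(G)$ and $t_i:=\tau_i/\sigma_i=\tau_i+O(\ell G)$. For $\sigma>0$,
$$\tfrac12\|\sigma x+\tau y\|^2=\sigma^2\big(\tfrac12+g(\tau/\sigma)\big).$$
The derivative of this function at stage $i$, along the $i$th increment, is $\sigma_i$ times
$$k_ig'(t_i)-h_i\big(1+2g(t_i)-t_ig'(t_i)\big)\le(C-C_1)G^{1+\theta},$$
with $C$ independent of $C_1$. Choose $C_1>C$. The data are then $r$-admissible for all large $r$, and Lemma 5 gives
$$\tfrac12-\sum b_ih_i+g(\tau_{s+1})+O(G^2)\le\tfrac12+g(t).$$
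This proves (13).

Step 2. As $\ell\to0$, $g_\ell(t):=g(\ell t)/G(\ell)$ tends to $t^2/4$ in $C^1_{\rm loc}$, uniformly in $x,y$.

By (11) and the Arzelà–Ascoli theorem, every sequence of such functions has a convergent subsequence, whose limit has polynomial growth. If $\ell\to0$ along the sequence, (13) shows that the limit satisfies the hypotheses of Lemma 14. The normalizations $g_\ell(0)=g_\ell'(0)=0$ and $g_\ell'(1)-g_\ell'(-1)=1$ identify it as $t^2/4$.

In particular $G(2\ell)/G(\ell)\to4$. Hence
$$G(T\ell)\le CT^{5/2}G(\ell)\qquad\text{for }T\ge1\text{ and small }T\ell.\tag{14}$$

Step 3. $g(t)$ is comparable to $t^2$.

Choose $\chi\in C_c^\infty(\mathbb R)$ with $\int t^2\chi=4$ and $\int t^j\chi=0$ for $0\le j<n$, $j\ne2$. By Step 2,
$$V(\ell):=\ell^{-2}\int g(\ell t)\chi(t)\,dt=(1+o(1))\,G(\ell)/\ell^2 .$$
All moments of $\chi(t)-\frac18\chi(t/2)$ of order below $n$ vanish. This function is therefore $\Theta^{(n)}$ for some $\Theta\in C_c^\infty(\mathbb R)$, and
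$$V(\ell)-V(2\ell)=\frac{G(\ell)}{\ell^2}\int g_\ell\,\Theta^{(n)}.$$

Apply Lemma 13 to $g_\ell$ with $T=\ell^{-\theta/(3n+5)}$. By (13) and (14) we may take $\Gamma=CT^{5/2}$ and $\delta=CT^{7/2}\ell^\theta$. The result is
$$V(2\ell)/V(\ell)=1+O(T^{-1/2}).$$
These errors are summable over dyadic scales. At any fixed scale, Lemma 12 bounds $G$ above and below. So $G(\ell)$ is comparable to $\ell^2$ for small $\ell$, and by Step 2 so is $g(\pm\ell)$. Convexity and the triangle inequality extend the comparison to all $t$.

Step 4. Conclusion.

Let $\|x\|=1$ and $f\in Jx$, and write $v=\lambda x+z$ with $f(z)=0$. Then
$$\|x+v\|^2-1-2\lambda=\lambda^2+\big(\|(1+\lambda)x+z\|^2-(1+\lambda)^2\big).$$
By Step 3 this is comparable to $\lambda^2+\|z\|^2$, hence to $\|v\|^2$. Adding the estimates for $v$ and $-v$ gives (12).

Induction from (12) verifies the hypothesis of Lemma 3. Conversely, the midpoint rule has $R=\infty$ in a Hilbert norm. □

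The last theorem of this section shows that the norm in Theorem 15 need not itself be a Hilbert norm. It concerns the third-order Radau IIA method,
$$\mathcal A=\begin{pmatrix}5/12&-1/12\\3/4&1/4\end{pmatrix},\qquad b=(\tfrac34,\tfrac14).$$

**Theorem 16** *There is an absolute $\varepsilon>0$ with the following property. Let $(H,|\cdot|)$ be a real Hilbert space with a second norm $\|\cdot\|$. Suppose that $\Psi=\frac12(\|\cdot\|^2-|\cdot|^2)$ is $C^4$ away from $0$, and that its derivatives of orders $0,\dots,4$ are bounded by $\varepsilon$ on $\{|x|=1\}$. Then this method has $R(H,\|\cdot\|)=\infty$. More generally, it is contractive for all steps for $u'+Au\ni0$, whenever $A$ is accretive for $\|\cdot\|$.*

*Proof* Put $\Phi=\frac12\|\cdot\|^2$. The difference of two solutions satisfies (2) with $\sigma_i:=-\Phi'(Y_i)k_i\ge0$. Normalize $|x|+|k_1|+|k_2|=1$, and put $d=k_2-k_1$.

For a symmetric bilinear form $B$, expansion shows that the function $\frac12B(v,v)$ has $\mathcal E=B(d,d)/32$. Hence
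$$\Phi(x)-\Phi(x^+)=\tfrac1{32}|d|^2+\tfrac34\sigma_1+\tfrac14\sigma_2+\mathcal E_\Psi(x,k).\tag{15}$$

Step 1. $|\mathcal E_\Psi|\le C\varepsilon(|d|^2+|k_1|^4)$.

If $|k_1|+|k_2|\ge\frac14$, the bracket is bounded below and the claim is immediate. Otherwise $|x|>\frac34$, and we expand $\Psi$ at $x$. The affine part contributes nothing, and the quadratic part contributes $O(\varepsilon|d|^2)$. The contribution of the cubic part vanishes for $d=0$, because $\sum b_ic_i^2=\frac13$, so it is $O(\varepsilon|d|(|k_1|+|d|)^2)$. The remainder contributes $O(\varepsilon(|k_1|+|d|)^4)$. Each of these obeys the stated bound.

Step 2. $|k_1|^4\le C(|d|^2+\sigma_1)$.

The mapping $\Psi'$ is $\varepsilon$-Lipschitz, and $Y_2-Y_1=\frac23k_1+\frac13d$. For small $\varepsilon$, therefore,
$$\sigma_1\ge\sigma_1-\sigma_2=\big(\Phi'(Y_2)-\Phi'(Y_1)\big)k_1+\Phi'(Y_2)d\ge\tfrac12|k_1|^2-C|d|.$$
Since $\sigma_1\le C$, the claim follows.

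By Steps 1 and 2, the right side of (15) is nonnegative for small $\varepsilon$. □

An example is $\ell^2$ with the norm $(\|x\|_2^4+\delta\|x\|_4^4)^{1/4}$ for small $\delta>0$. Theorems 15 and 16 do not give an isometric description of all norms that admit such a method.

## 3 Applications

**Example 1** We return to the problem of [1]. Let $E$ be $q$-uniformly smooth with constant $K_q$. Let $A$ be $m$-accretive and $B:E\to E$ be $\mu$-inversely strongly accretive, with $(A+B)^{-1}0\ne\emptyset$. For $0<\lambda\le(q\mu/K_q)^{1/(q-1)}$, the mapping $W=(I+\lambda A)^{-1}(I-\lambda B)$ is nonexpansive and $\operatorname{Fix}(W)=(A+B)^{-1}0$ [1, Lemmas 6 and 9].

**Theorem 17** *In this setting, suppose that $\rho_1(E)>0$, as holds for $L^p$ with $1<p<\infty$, and that the method has positive weights. For all sufficiently small $r>0$, depending only on $E$ and the method, the step $T:x\mapsto x^+$ is well defined and nonexpansive, and $\operatorname{Fix}(T)=(A+B)^{-1}0$. The iteration of Lemma 4 therefore converges strongly to a zero of $A+B$.*

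*Proof* By Theorem 10 we may take $0<r<R(E)$ with $2r\max_i\sum_j|a_{ij}|\le\frac14$. The equations for $(k_j)$ then form a fixed point problem with contraction constant $\frac14$, so $T$ is well defined and nonexpansive. The same equations give $\|k_j-r(Wx-x)\|\le\frac r3\|Wx-x\|$. Hence
$$\|Tx-x-r(Wx-x)\|\le\tfrac r3\|Wx-x\|,$$
and $\operatorname{Fix}(T)=\operatorname{Fix}(W)$. □

The condition $\rho_1(E)>0$ does not follow from the geometric hypotheses of [1]. Take a strictly convex $C^\infty$ norm on $\mathbb R^2$ whose unit circle has contact of infinite order with one of its tangents. This plane is 2-uniformly smooth and uniformly convex, and $J$ is continuous. It violates the lower bound in (11), so $\rho_1(E)=0$.

By Theorem 10(c), RK4 has $R(E)=0$ in this plane, and the midpoint rule has $R(E)=R_*=2$. Thus the bound 2 on the step in (1) is the best contractivity bound available in that class of spaces.

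**Example 2** Methods of class 1 or 2 have $R=0$ in the maximum norm and in the $\ell^1$ norm. These norms are not smooth, so this follows from Lemma 12 and Theorem 10(c). Theorem 11 nevertheless gives stability for all time, under a step restriction that depends only logarithmically on the dimension.

**Theorem 18** *Let $d\ge8$, and let $W:\mathbb R^d\to\mathbb R^d$ be nonexpansive for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a method of class $m$ there is $c>0$, depending only on the method, such that for*
$$0<r\le c\Big(\frac{\log\log d}{\log d}\Big)^{1/m}$$
*the step $T$ is well defined and $\|T^nx-T^ny\|\le e\,\|x-y\|$ for all $n,x,y$, in each of these two norms.*

*Proof* Almost everywhere, the Jacobian of $W$ has norm at most one on $\ell^1$ and $\ell^\infty$, hence on every $\ell^p$ by Schur's test. So $W$ is nonexpansive in every $\ell^p$. The step is well defined as in Theorem 17.

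By Theorem 11, $T$ is nonexpansive in $\ell^p$ for $p=\log d$ and for the conjugate exponent. These two norms are within a factor $d^{1/\log d}=e$ of $\|\cdot\|_\infty$ and $\|\cdot\|_1$, respectively. □
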